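\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Cv}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On Excess Risk and $n$-Widths in Kernel Learning:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov $n$-widths of a kernel $K$ assign an effective dimension $d_K$ to the domain of the data. Takhanov (2026) showed that empirical risk minimization over the unit ball of the associated Hilbert space has excess risk $\mathcal{O}(n^{-\frac{2+d_K}{2+2d_K}+\varepsilon})$ with high probability. His proof goes through local Rademacher complexities, and therefore through Talagrand's concentration inequality. We give a short, self-contained proof. After symmetrization and contraction, the whole probabilistic argument is an induction that adds one observation to a concave quadratic maximization problem. It needs no concentration theorem, peeling or fixed point, and it gives smaller constants. We also correct the dependence of the bound on the scales of the loss and the kernel.

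Finally, we reprove the accompanying comparison between $n$-widths and worst-case eigenvalues. Its lower bound, originally a statement about a limit superior, is shown to hold for every $n$.
\end{abstract}

\section{Introduction}
Data in a high-dimensional space often occupy a small and irregular part of it, and one would like risk bounds to depend only on the size of that part. For kernel methods, \citet{Tak} measures this size by the Kolmogorov $n$-widths of the domain, embedded in the reproducing kernel Hilbert space (RKHS). The main result of that paper (Theorem~5 there) converts the decay rate of the widths into a high-probability bound for empirical risk minimization (ERM). It covers every Lipschitz loss, convex or not, whose risk grows quadratically away from the minimizer. It is built on a second result (Theorem~3 there), which compares the widths with the eigenvalues of kernel integral operators.

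The original proof combines Ismagilov's theorem, the estimate of local Rademacher complexities due to \citet{Men}, the construction of a sub-root majorant, and Corollary~5.3 of \citet{BBM}. Most of the difficulty is in that corollary, which rests on Talagrand's inequality and peeling, in addition to symmetrization and contraction. This machinery makes confidence $1-e^{-t}$ cost only an additive term of order $t/n$.

In this paper, we obtain the same bound, additive term included, from first principles. Symmetrization and contraction leave us with the maximum of a concave quadratic function over a ball. Strong concavity limits how much one new observation can raise this maximum, so its exponential moment can be bounded one observation at a time. Beyond basic Hilbert space theory, we use only the inequalities of Jensen and Markov. In particular, we prove the symmetrization and contraction step too.

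Here is the {\em plan}. Section~\ref{dim} defines the widths and the effective dimension. Section~\ref{eig} treats eigenvalues. Section~\ref{erm} states the excess risk bound, compares it with the original statement, and derives it from two lemmas; it does not depend on Section~\ref{eig}. The Appendix proves the lemmas of Sections~\ref{eig} and~\ref{erm}, and gives two examples showing that the original statement needs a normalization.

{\bf Related work.}
The standard analysis of ERM combines a local concentration inequality with a fixed-point argument; \citet{vdL} gives a recent account. Localizing by a negative quadratic term instead is the offset method of \citet{LRS}. The closest argument to ours is that of \citet{KRV}, who follow \citet{LR} in applying symmetrization and the contraction principle \citep{LT} to an exponential moment. We take this first step from them. They then use an exponential Efron--Stein inequality to show that the resulting supremum concentrates around an offset complexity, which remains to be estimated. For an RKHS ball, our Lemma~\ref{key} does both jobs at once.

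The proof of that lemma adapts the stability estimate for follow-the-regularized-leader \citep{SS}. As in the forecaster of \citet{Vovk} and \citet{AW}, the next quadratic term is included before the leader is chosen. Tail bounds were derived from regret bounds by \citet{RS}, and step-by-step exponential estimates for vector martingales go back at least to \citet{Pin}. Related dimension-free inequalities, stated in terms of a log-determinant, are given by \citet{ASAJ} and \citet{MDM}. The trace that appears in our proof is the effective dimension of \citet{Zhang}.

For the eigenvalue lower bound we keep Takhanov's idea of enlarging a determinant by a farthest point, a step familiar from optimal design \citep{Wynn}. Our change is to optimize over all measures at each stage, rather than follow one greedy sequence. \citet{NU} use maximal determinants for a different purpose, to compare the same widths with sampling widths.

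{\bf Notations.}
We set $\mathbb{N}=\{1,2,\dots\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the RKHS, and $\|\cdot\|_\mu$ is the norm of $L_2(\Omega,\mu)$. The operator $v\otimes v$ maps $h$ to $\langle h,v\rangle v$. For a positive operator $A$ we write $\|h\|_A^2=\langle h,Ah\rangle$, and $Pg$ stands for $\int g\,dP$.

\section{The kernel-based effective dimension}\label{dim}
Fix a continuous positive-semidefinite kernel $K$ on a compact set $\Omega\subseteq\mathbb{R}^d$. Its RKHS $\HK$ is separable. Put $K_x=K(x,\cdot)$ and $\kappa=\max_x\|K_x\|$, so that $|h(x)|=|\langle h,K_x\rangle|\leq\kappa\|h\|$. The widths and the effective dimension are
\[
w_K(n)=\inf_{\dim V\leq n}\ \max_{x\in\Omega}\dist(K_x,V),
\qquad
d_K=\limsup_{n\to\infty}\frac{\log n}{\log(1/w_K(n))},
\]
where $V$ ranges over subspaces of $\HK$. If the widths eventually vanish, then $d_K=0$.

For a Borel probability measure $\mu$ on $\Omega$, let $J:\HK\to L_2(\Omega,\mu)$ be the natural map. The integral operator with kernel $K$ is ${\rm O}_{K,\mu}=JJ^\ast$. It has the same positive eigenvalues as the trace-class operator
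\[
\Sigma_\mu=J^\ast J=\int_\Omega K_x\otimes K_x\,d\mu(x)=\sum_i\lambda_i(\mu)\,\psi_i\otimes\psi_i .
\]
Here the $\psi_i$ are orthonormal in $\HK$, and the sequence $\lambda_1(\mu)\geq\lambda_2(\mu)\geq\cdots$ is padded with zeros if necessary. We have $\langle h,\Sigma_\mu h\rangle=\|h\|_\mu^2$, and $\int\langle K_x,MK_x\rangle\,d\mu=\tr(M\Sigma_\mu)$ for every bounded operator $M$.

Widths enter the risk bound only through the easy half of the theorem of \citet{Ism}. We include its standard proof, which works for every $\mu$.

\begin{lemma}\label{tail}
For every integer $m\geq0$, we have $\sum_{i>m}\lambda_i(\mu)\leq w_K(m)^2$.
\end{lemma}
\begin{proof}
Let ${\rm pr}_V$ be the orthogonal projection onto a subspace $V$ of dimension at most $m$. The numbers $p_i=\|{\rm pr}_V\psi_i\|^2$ lie in $[0,1]$ and have sum at most $m$. Since the eigenvalues are nonincreasing,
\[
\sum_{i>m}\lambda_i(\mu)\leq\sum_i(1-p_i)\lambda_i(\mu)=\tr\big((I-{\rm pr}_V)\Sigma_\mu\big)=\int_\Omega\dist(K_x,V)^2d\mu(x).
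\]
Bound the integral by the maximum and take the infimum over $V$.
\end{proof}

\section{$n$-widths and worst-case eigenvalues}\label{eig}
When $\Omega$ is fixed and $\mu$ varies, the widths bound the largest possible eigenvalues from both sides.

\begin{theorem}\label{eig-main}
For every $n\in\mathbb{N}$, with suprema over all Borel probability measures on $\Omega$,
\[
\sup_\mu\lambda_{2n}(\mu)\leq\frac{w_K(n)^2}{n}
\qquad\text{and}\qquad
\sup_\mu\lambda_n(\mu)\geq\frac{w_K(n-1)^2}{en}.
\]
\end{theorem}

\begin{remark}
The widths are nonincreasing, so $\sup_\mu n\lambda_n(\mu)/w_K(n)^2\geq1/e$ whenever $w_K(n)>0$. Theorem~3 of \citet{Tak} consists of the first inequality above and of this bound for the limit superior in $n$.
\end{remark}

Let $\Pi_n=\sup_\mu\lambda_1(\mu)\cdots\lambda_n(\mu)\leq\kappa^{2n}$ and $\Pi_0=1$. Adding one atom to a measure gives the following estimate, proved in Appendix~\ref{app-eig}.

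\begin{lemma}\label{volume}
For every $n\in\mathbb{N}$, we have $\Pi_n\geq\Pi_{n-1}\,w_K(n-1)^2/(en)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{eig-main}]
By Lemma~\ref{tail}, $n\lambda_{2n}(\mu)\leq\sum_{i>n}\lambda_i(\mu)\leq w_K(n)^2$. For the second inequality we may assume $w_K(n-1)>0$. Then $\Pi_{n-1}>0$ by repeated use of Lemma~\ref{volume}. Compare that lemma with the obvious bound $\Pi_n\leq\Pi_{n-1}\sup_\mu\lambda_n(\mu)$, and cancel $\Pi_{n-1}$.
\end{proof}

\section{The excess risk of ERM}\label{erm}
Let $Z=(X,Y)$ have law $P$ on $\Omega\times\mathbb{R}$, let $\mu$ be the law of $X$, and let $Z_i=(X_i,Y_i)$, $1\leq i\leq n$, be independent copies of $Z$. Denote the closed unit ball of $\HK$ by $\mathcal{F}$. Given a measurable loss $l:\mathbb{R}\times\mathbb{R}\to\mathbb{R}_+$, let $\hat f$ minimize $\sum_il(f(X_i),Y_i)$ over $\mathcal{F}$. We use the assumptions of \citet{Tak}, for the given $P$ only and with constants $L,B>0$:
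\begin{enumerate}
\item[(1)] the risk $\E[l(f(X),Y)]$ attains a finite minimum over $\mathcal{F}$ at some $f^\ast$;
\item[(2)] $l$ is $L$-Lipschitz in its first argument;
\item[(3)] the excess risk $\Ex(f)=\E[l(f(X),Y)-l(f^\ast(X),Y)]$ satisfies $\|f-f^\ast\|_\mu^2\leq B\,\Ex(f)$ on $\mathcal{F}$.
\end{enumerate}

\begin{theorem}\label{main}
For all integers $n\geq1$, $m\geq0$ and every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{general}
\Ex(\hat f)\leq\frac{48BL^2m}{n}+\frac{16L\,w_K(m)}{\sqrt n}+\frac{(8\kappa L+24BL^2)t}{n}.
\end{equation}
In particular, let $\varepsilon>0$ and $D=d_K+\varepsilon<\infty$, and let $N_\varepsilon$ be the least $N\in\mathbb{N}$ such that $w_K(i)\leq i^{-1/D}$ for all $i>N$. If $n>B^2L^2N_\varepsilon^{2(1+D)/D}$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{rate}
\Ex(\hat f)\leq112\,B^{\frac1{1+D}}L^{1+\frac1{1+D}}\,n^{-\frac{2+D}{2(1+D)}}+\frac{(8\kappa L+24BL^2)t}{n}.
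\end{equation}
\end{theorem}

\begin{remark}\label{compare}
Theorem~5 of \citet{Tak} asserts, with the same probability, that
\begin{equation}\label{printed}
\Ex(\hat f)\leq1995\,B^{\frac1{1+D}}L^{1-\frac1{1+D}}\,n^{-\frac{2+D}{2(1+D)}}+\frac{(11L+27B)t}{n}
\end{equation}
when $n\geq\frac{B^2(3+D)}{2L^2}N_\varepsilon^{2(1+D)/D}$. For $\kappa\leq1$, $L\leq1$ and all $B>0$, this follows from \eqref{rate} term by term, and our condition on $n$ is weaker.

The restriction $\kappa\leq1$ is a hypothesis of the result invoked in the original proof (Theorem~8 there). The restriction $L\leq1$ is a choice of units: dividing the loss by $L$ preserves $\hat f$ and $f^\ast$, and replaces $(L,B)$ by $(1,BL)$. The bound \eqref{rate} is invariant under this change, but \eqref{printed} is not. Neither restriction can simply be dropped, since \eqref{printed} is false for large $L$ and for large $\kappa$ (Appendix~\ref{app-scale}). Theorem~\ref{main} covers all $L$ and $\kappa$. Its last term has the same form as in Theorem~2.3 of \citet{KRV}.
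\end{remark}

The proof uses two lemmas, both established in Appendix~\ref{app-erm}. In them, $\Cv\subseteq\HK$ is a closed bounded convex set containing $0$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the sample. All suprema are of continuous functions on a separable set, and hence measurable. The first lemma is classical symmetrization and contraction.

\begin{lemma}\label{linear}
Let $g_h$, $h\in\Cv$, be measurable functions on $\Omega\times\mathbb{R}$ with $g_0=0$ and $|g_h(x,y)-g_{h'}(x,y)|\leq\frac12|h(x)-h'(x)|$. For every bounded continuous $R:\Cv\to\mathbb{R}$,
\[
\E\sup_{h\in\Cv}\exp\Big(\sum_{i=1}^n\big(Pg_h-g_h(Z_i)\big)-R(h)\Big)
\leq\E\sup_{h\in\Cv}\exp\Big(\sum_{i=1}^n\sigma_ih(X_i)-R(h)\Big).
\]
\end{lemma}

The second lemma takes the place of the theory of local Rademacher complexities.

\begin{lemma}\label{key}
Suppose that $|h(x)|\leq1$ for all $h\in\Cv$ and $x\in\Omega$. For every bounded positive operator $A$ on $\HK$ with bounded inverse,
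\[
\E\sup_{h\in\Cv}\exp\Big(\sum_{i=1}^n\sigma_ih(X_i)-n\|h\|_\mu^2-\|h\|_A^2\Big)\leq\exp\big(n\tr(A^{-1}\Sigma_\mu)\big).
\]
\end{lemma}

The two penalties have separate roles. For a function chosen before an observation is seen, one copy of $\|h\|_\mu^2$ pays for the fluctuation of $\sigma_ih(X_i)$. The term $\|h\|_A^2$ limits what can be gained by changing the function afterwards.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\theta=(8\kappa L+24BL^2)^{-1}$ and $b=(48\theta BL^2)^{-1}\geq\frac12$. To each $f\in\mathcal{F}$ associate
\[
h=4\theta L(f-f^\ast),\qquad g_h(x,y)=2\theta\big(l(f(x),y)-l(f^\ast(x),y)\big).
\]
These $h$ form a closed ball $\Cv\ni0$ on which $\|h\|\leq8\theta L$, and so $|h(x)|\leq1$. By~(2), the functions $g_h$ satisfy the hypothesis of Lemma~\ref{linear}. We have $Pg_h=2\theta\Ex(f)$, and (3) reads $\theta\Ex(f)\geq3b\|h\|_\mu^2$. For $f=\hat f$ we also have $\sum_ig_h(Z_i)\leq0$. Hence
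\[
\theta n\Ex(\hat f)=2\theta n\Ex(\hat f)-\theta n\Ex(\hat f)
\leq\sup_{h\in\Cv}\Big(\sum_{i=1}^n\big(Pg_h-g_h(Z_i)\big)-3bn\|h\|_\mu^2\Big).
\]
Take $A=bn\Sigma_\mu+\gamma I$ with $\gamma>0$. Since $3b\geq1+b$, on $\Cv$ we have
\[
3bn\|h\|_\mu^2\geq n\|h\|_\mu^2+\|h\|_A^2-\gamma(8\theta L)^2 .
\]
Lemmas~\ref{linear} and~\ref{key}, followed by Lemma~\ref{tail}, now give
\[
\log\E e^{\theta n\Ex(\hat f)}
\leq\gamma(8\theta L)^2+\sum_i\frac{n\lambda_i(\mu)}{bn\lambda_i(\mu)+\gamma}
\leq\gamma(8\theta L)^2+\frac mb+\frac{n\,w_K(m)^2}{\gamma}.
\]
The infimum of the right side over $\gamma$ is $\theta\big(48BL^2m+16L\,w_K(m)\sqrt n\big)$, and Markov's inequality yields \eqref{general}.

For \eqref{rate}, let $M=(\sqrt n/(BL))^{D/(1+D)}$ and $m=\lceil M\rceil$. The condition on $n$ says that $M>N_\varepsilon$, so $m\leq2M$ and $w_K(m)\leq M^{-1/D}$. Substitute these in \eqref{general} and use
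\[
\frac{BL^2M}{n}=\frac{LM^{-1/D}}{\sqrt n}=B^{\frac1{1+D}}L^{1+\frac1{1+D}}\,n^{-\frac{2+D}{2(1+D)}}.\qedhere
\]
\end{proof}

\section{Conclusions and future research}
For ERM over an RKHS ball, strong concavity does the work usually assigned to Talagrand's inequality. The resulting bound \eqref{general} holds at every sample size, and the dimension $d_K$ appears only in the choice of $m$.

Two questions remain. Lemma~\ref{key} uses the Hilbert structure through a completion of the square, and one may ask for an equally short argument in other uniformly convex function spaces. We also do not know whether $1/e$ is the best constant in Theorem~\ref{eig-main}.

\begin{thebibliography}{99}
\small
\bibitem[Akhavan et~al.(2025)]{ASAJ} Akhavan, A., Shidani, A., Ayoub, A., and Janz, D. (2025). A dimension-free Bernstein-type inequality for self-normalised martingales. arXiv:2507.20982.

\bibitem[Azoury and Warmuth(2001)]{AW} Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\em Machine Learning}, 43:211--246.

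\bibitem[Bartlett et~al.(2005)]{BBM} Bartlett, P.~L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. {\em Annals of Statistics}, 33(4):1497--1537.

\bibitem[Ismagilov(1968)]{Ism} Ismagilov, R.~S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. {\em Functional Analysis and Its Applications}, 2:125--132.

\bibitem[Kanade et~al.(2022)]{KRV} Kanade, V., Rebeschini, P., and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Lecu\'e and Rigollet(2014)]{LR} Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. {\em Annals of Statistics}, 42(1):211--224.

\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

\bibitem[Liang et~al.(2015)]{LRS} Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In {\em COLT}.

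\bibitem[Mendelson(2002)]{Men} Mendelson, S. (2002). Geometric parameters of kernel machines. In {\em COLT}.

\bibitem[Metelli et~al.(2025)]{MDM} Metelli, A.~M., Drago, S., and Mussi, M. (2025). Generalized kernelized bandits: A novel self-normalized Bernstein-like dimension-free inequality and regret bounds. arXiv:2508.01681.

\bibitem[Neumayer and Ullrich(2026)]{NU} Neumayer, S. and Ullrich, T. (2026). A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

\bibitem[Pinelis(1994)]{Pin} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\em Annals of Probability}, 22(4):1679--1706.

\bibitem[Rakhlin and Sridharan(2017)]{RS} Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. In {\em COLT}, PMLR 65:1704--1722.

\bibitem[Shalev-Shwartz(2012)]{SS} Shalev-Shwartz, S. (2012). Online learning and online convex optimization. {\em Foundations and Trends in Machine Learning}, 4(2):107--194.

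\bibitem[Takhanov(2026)]{Tak} Takhanov, R. (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

\bibitem[van~der Laan(2026)]{vdL} van~der Laan, L. (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.

\bibitem[Vovk(2001)]{Vovk} Vovk, V. (2001). Competitive on-line statistics. {\em International Statistical Review}, 69(2):213--248.

\bibitem[Wynn(1970)]{Wynn} Wynn, H.~P. (1970). The sequential generation of $D$-optimum experimental designs. {\em Annals of Mathematical Statistics}, 41(5):1655--1664.

\bibitem[Zhang(2002)]{Zhang} Zhang, T. (2002). Effective dimension and generalization of kernel learning. In {\em Advances in Neural Information Processing Systems}.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Proof for Section~\ref{eig}}\label{app-eig}
\begin{proof}[Proof of Lemma~\ref{volume}]
We may assume $\Pi_{n-1}>0$. Take any $\mu$ with $\prod_{i<n}\lambda_i(\mu)>0$, and let $V$ be the span of $\psi_1,\dots,\psi_{n-1}$. Choose $x\in\Omega$ with $\dist(K_x,V)\geq w_K(n-1)$, and set $\nu=(1-\frac1n)\mu+\frac1n\delta_x$. Then
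\[
\Sigma_\nu\succeq\sum_{i=1}^nv_i\otimes v_i,
\qquad v_i=\sqrt{(1-\tfrac1n)\lambda_i(\mu)}\;\psi_i\quad(i<n),\qquad v_n=\frac{K_x}{\sqrt n}.
\]
Eigenvalues are monotone in the operator, and the $n$ largest eigenvalues of $\sum_iv_i\otimes v_i$ are those of the Gram matrix $[\langle v_i,v_j\rangle]$. Its determinant is the squared volume spanned by the $v_i$. Therefore
\[
\Pi_n\geq\det[\langle v_i,v_j\rangle]
=\Big(1-\frac1n\Big)^{n-1}\frac{\dist(K_x,V)^2}{n}\prod_{i<n}\lambda_i(\mu)
\geq\frac{w_K(n-1)^2}{en}\prod_{i<n}\lambda_i(\mu),
\]
with $0^0=1$ when $n=1$. Take the supremum over $\mu$.
\end{proof}

\section{Proofs for Section~\ref{erm}}\label{app-erm}
\begin{proof}[Proof of Lemma~\ref{linear}]
We replace the summands $Pg_h-g_h(Z_i)$ by $\sigma_ih(X_i)$ one at a time, conditioning on all variables with other indices. It thus suffices to show, for a bounded continuous weight $a:\Cv\to(0,\infty)$ and a uniform sign $\sigma$ independent of $Z$, that
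\begin{equation}\label{one-step}
\E\sup_ha(h)e^{Pg_h-g_h(Z)}\leq\E\sup_ha(h)e^{\sigma h(X)}.
\end{equation}
Convexity of the exponential gives $e^{Pg_h-g_h(Z)}\leq\frac12\big(Pe^{2g_h}+e^{-2g_h(Z)}\big)$. So the left side of \eqref{one-step} is at most
\begin{equation}\label{two-sups}
\tfrac12\,\E\Big[\sup_ha(h)e^{2g_h(Z)}+\sup_ha(h)e^{-2g_h(Z)}\Big].
\end{equation}
Fix the value of $Z$, and let $U\geq W$ be the two numbers $\sup_ha(h)e^{\pm h(X)}$. For $h,h'\in\Cv$, put $p=a(h)e^{2g_h(Z)}$ and $p'=a(h')e^{-2g_{h'}(Z)}$. Comparing with $g_0=0$ gives $|2g_h(Z)|\leq|h(X)|$, and hence $p,p'\leq U$. Moreover,
\[
pp'\leq a(h)a(h')e^{|h(X)-h'(X)|}\leq UW .
\]
It follows that $0\leq(U-p)(U-p')\leq U(U+W-p-p')$, that is, $p+p'\leq U+W$. Thus \eqref{two-sups} is at most $\frac12\E[U+W]$, which is the right side of \eqref{one-step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Let $\tau(x)=\langle K_x,A^{-1}K_x\rangle$, so that $\E\tau(X)=\tr(A^{-1}\Sigma_\mu)$. Define
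\[
Q_k(h)=\sum_{i=1}^k\sigma_ih(X_i)-k\|h\|_\mu^2-\|h\|_A^2,
\qquad\Phi_k=\sup_{h\in\Cv}Q_k(h).
\]
Fix $(\sigma_i,X_i)$ for $i<k$, and let $\E_k$ denote the expectation over $(\sigma_k,X_k)$. Since $\Phi_0=0$, it suffices to prove that $\E_ke^{\Phi_k-\Phi_{k-1}}\leq e^{\E\tau(X)}$.

The function $q(h)=Q_{k-1}(h)-\|h\|_\mu^2$ does not depend on $(\sigma_k,X_k)$. It is a continuous linear functional minus the square of the equivalent Hilbert norm $\|\cdot\|_{A+k\Sigma_\mu}$, so it attains its maximum on the closed convex set $\Cv$ at some $u$. For $h\in\Cv$, its derivative at $u$ in the direction $h-u$ is nonpositive. Expanding around $u$, we get
\[
q(h)\leq q(u)-\|h-u\|_A^2\leq\Phi_{k-1}-\|u\|_\mu^2-\|h-u\|_A^2 .
\]
As $Q_k(h)=q(h)+\sigma_kh(X_k)$, this gives
\[
\Phi_k-\Phi_{k-1}\leq s-\|u\|_\mu^2,
\qquad s=\sup_{h\in\Cv}\big(\sigma_kh(X_k)-\|h-u\|_A^2\big).
\]
Put $r=\sigma_ku(X_k)$. Clearly $-1\leq r\leq s\leq1$. Completing the square,
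\[
s-r\leq\sup_{v\in\HK}\big(\sigma_k\langle v,K_{X_k}\rangle-\|v\|_A^2\big)=\tfrac14\tau(X_k).
\]
On $[-1,1]$ the exponential has slope at most $e<4$, and $e^r\leq1+r+r^2$. Hence $e^s\leq1+r+r^2+\tau(X_k)$. Finally, $\E_kr=0$ and $\E_kr^2=\|u\|_\mu^2$, so
\[
\E_ke^{\Phi_k-\Phi_{k-1}}\leq e^{-\|u\|_\mu^2}\big(1+\|u\|_\mu^2+\E\tau(X)\big)\leq e^{\E\tau(X)}.\qedhere
\]
\end{proof}

\section{Remarks on the normalization}\label{app-scale}
The following examples justify the last paragraph of Remark~\ref{compare} and are not used in the proofs. Both kernels have finite rank, and we take $\varepsilon=1$, so that $D=1$.

\begin{example}[large $L$]\rm
Let $\Omega=\{1,\dots,100\}$ and $K(i,j)=\delta_{ij}$, so that $\kappa=1$. For $c\geq1$, let $l(y',y)=c(\bar y'-\bar y)^2$, where the bar denotes clipping to $[-1,1]$. Conditions (1)--(3) hold for every $P$ with $L=4c$ and $B=1$, because this is least squares over a convex set. Let $X$ be uniform and let $Y$ be an independent uniform sign. Then $f^\ast=0$.

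With probability tending to one, $\hat f(j)$ is the average label at $j$ for every $j$. By the central limit theorem, $n\Ex(\hat f)/c=\frac n{100}\sum_j\hat f(j)^2$ converges in law to $\chi^2_{100}$. We can therefore fix $n$, independently of $c$, so that $\Ex(\hat f)>50c/n$ with probability greater than $\frac12>e^{-1}$. For $t=1$, the right side of \eqref{printed} equals
\[
3990\sqrt c\;n^{-3/4}+\frac{44c+27}{n}.
\]
For large $c$ this is less than $50c/n$, and the condition on $n$ attached to \eqref{printed} holds. So \eqref{printed} fails.
\end{example}

\begin{example}[large $\kappa$]\rm
For a sample size $n\geq128$, let $\Omega=\{1,n\}$ and $K(x,x')=xx'$. Then $N_\varepsilon=1$, and $\mathcal{F}$ consists of the functions $f_\alpha(x)=\alpha x$ with $|\alpha|\leq1$. Take the absolute loss, with labels clipped to $[-n,n]$, so that $L=1$. Let $Z=(n,n)$ with probability $n^{-2}$, and $Z=(1,-1)$ otherwise. The risk is affine in $\alpha$ with slope $1-n^{-2}-n^{-1}\geq\frac12$. Thus $f^\ast=f_{-1}$ and
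\[
\|f_\alpha-f^\ast\|_\mu^2\leq2(1+\alpha)^2\leq8\,\Ex(f_\alpha).
\]
We may take $B=8$, and the condition on $n$ attached to \eqref{printed} holds.

The sample contains $(n,n)$ with probability at least $1-e^{-1/n}>\frac1{2n}$. In that event the empirical risk is strictly decreasing in $\alpha$, so $\hat f=f_1$ and $\Ex(\hat f)\geq1$. But for $t=\log(2n)$ the right side of \eqref{printed} tends to zero, so \eqref{printed} fails for large $n$.
\end{example}

\end{document}
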